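# A Dichotomy for Conjunctive Queries with Deterministic Relations, and for Counting Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider probabilistic databases whose schema declares some relations deterministic and gives each of the others a key. For every Boolean combination of conjunctive queries, with self-joins and constants but without arithmetic predicates, we show that evaluation is in PTIME or is #P-hard. An algorithm determines the case from the schema and the query. Hardness holds even when tuples with the same key are equally likely. As a consequence, for every such query and every set of functional dependencies, counting the subset repairs that satisfy the query is in PTIME or is #P-complete. This was open even for a single conjunctive query under primary keys.

## 1 Problem Statement

Consider a finite vocabulary in which each relation symbol is declared *deterministic* or *probabilistic*. Each probabilistic symbol has a *key*, which is any set of its positions. A *tuple* is a ground atom over a fixed infinite domain, and a *structure* is a finite set of tuples. The tuples that have the same probabilistic symbol and agree on its key positions form a *block*. We write $\mathrm{key}(t)$ and $\mathrm{key}(b)$ for the set of elements in the key positions of a tuple $t$ or block $b$. A structure is *consistent* if it has at most one tuple from each block.

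A *probabilistic structure* $(I,p)$ assigns a rational $p(t)\in[0,1]$ to each tuple of a structure $I$. Deterministic tuples have $p(t)=1$, and the values in each block sum to at most 1. A random *world* contains all deterministic tuples of $I$. Independently for each block, it contains the tuple $t$ with probability $p(t)$, and no tuple with the remaining probability. We call $(I,p)$ *uniform* if the tuples of $I$ in each block $b$ all have probability $1/j_b$, for an integer $j_b$ written in unary.

A *query* is a Boolean combination of Boolean conjunctive queries. Sub-goals are positive atoms over variables and constants, and a symbol may occur in any number of them. The predicates $\neq$ and $<$ are not allowed. For a fixed vocabulary and query $q$, the problem is:

> **Evaluation.** Given $(I,p)$, compute the probability $p(q)$ that a random world satisfies $q$.

Hardness always refers to polynomial-time Turing reductions.

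**Theorem 1.1 (Dichotomy Theorem).** *For every vocabulary and query $q$, Evaluation is in PTIME, or it is #P-hard already on uniform probabilistic structures. There is an algorithm that takes the vocabulary and $q$ and returns a case that holds.*

Our second problem has no probabilities. Let $\Sigma$ be a set of functional dependencies over an ordinary relational vocabulary. A *repair* of a structure is an inclusion-maximal subset that satisfies $\Sigma$.

> **Counting Repairs.** Given a structure, compute the number of its repairs that satisfy $q$.

**Theorem 1.2.** *For every set $\Sigma$ of functional dependencies and every query $q$, Counting Repairs is in PTIME or is #P-complete. There is an algorithm that takes $\Sigma$ and $q$ and returns a case that holds.*

**Background and motivation.** A structure is *tuple-independent* if all symbols are probabilistic and every key consists of all positions. Dalvi and Suciu proved the dichotomy on these structures for conjunctive queries [10], and later for their unions [11]. Kenig and Suciu [13] showed that the hard unions stay hard with probabilities in $\{0,1/2,1\}$. Amarilli and Ceylan [1] extended the dichotomy to homomorphism-closed queries over binary vocabularies.

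In those results the input may make any relation uncertain. In applications, many relations are known to be certain, and this changes which queries are tractable. Deterministic relations [9, 12] and keys [8] have been studied for conjunctive queries without self-joins. Theorem 1.1 allows both, together with self-joins, and has the dichotomies of [10, 11] as special cases.

For counting repairs, Maslowski and Wijsen proved a dichotomy under primary keys for conjunctive queries without self-joins [16], and with self-joins when every key is a single attribute [17]. Livshits, Kimelfeld and Wijsen [15] classified the problem without a query, for all functional dependencies. Calautti, Livshits, Pieris and Schneider [2] did so for conjunctive queries without self-joins. They list self-joins under arbitrary primary keys as an open problem, which Theorem 1.2 solves.

### 1.1 Overview of Results

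This section is informal. Key positions are underlined when they are not all the positions.

**Deterministic relations.** Consider

$$q_1=R(x),S(x,y),E(x,y)\ \vee\ S(x,y),E'(x,y),T(y),$$

$$q_2=q_1\ \vee\ S(x,y),E(x,y),E'(x,y).$$

Both queries are #P-hard on tuple-independent structures. If $E$ and $E'$ are deterministic, then $q_1$ stays hard but $q_2$ is in PTIME. When $(a,b)$ is in both $E$ and $E'$, the tuple $S(a,b)$ satisfies $q_2$ on its own. Otherwise it interacts with at most one of $R(a)$ and $T(b)$. So $q_2$ is a disjunction of simple independent events. Which probabilistic tuples interact depends on the deterministic tuples around them.

Counting repairs needs this extra generality. For example, $R(\underline x,y),S(y)$ is hard when both symbols are probabilistic [8]. Its repairs are easy to count, because every repair keeps all of $S$.

**Obstructions.** A *link* is a minimal set of probabilistic tuples that, together with the deterministic ones, completes a forbidden connected pattern. A chain of overlapping links is *rootless* if no element, other than some fixed parameters, lies in the keys of all its blocks. Rootless chains take the place of the inversions of [10].

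A rootless chain may occur in a term of an inclusion-exclusion formula that later cancels. We therefore count it only if the term can be recovered from $q$ by adding fixed tuples to the input. We call such a chain an *obstruction*. Its *width* is the number of parameters (Section 2.2). Theorem 1.1 follows from the next statement.

**Theorem 1.3.** *There is a number $w(q)$, computable from the vocabulary and $q$, such that:*

1. *If $q$ has an obstruction, then Evaluation is #P-hard on uniform probabilistic structures.*
2. *If $q$ has no obstruction of width at most $w(q)$, then Evaluation is in PTIME.*
3. *It is decidable whether $q$ has an obstruction of width at most $w(q)$.*

**Keys.** The algorithm for (2) splits the blocks into independent groups, each with a common key element, and treats that element as a constant. Keys threaten termination. Once $a$ is a constant we must branch on the block $R(\underline a,\cdot)$. Its outcome $R(\underline a,a')$ produces a new constant with a block of its own, and so on. We show by a pebbling argument that a bounded number of rounds suffices (Section 3).

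**Uniform probabilities.** We prove (1) by a single reduction from counting perfect matchings (Section 4). It uses one variable per block, so it never gives different probabilities to tuples with the same key. This is what allows the application to repairs in Section 5. Part (3) is proved in Appendix B.

## 2 An Expansion Formula for Queries

Let $m\ge2$ bound the number of sub-goals in each conjunctive query of $q$, and let $k\ge1$ bound the arities. We write $q(D)\in\{0,1\}$ for the truth value of $q$ on $D$, and $D^d$ for the set of deterministic tuples of $D$.

### 2.1 Patterns

A set of *parameters* is a finite set $P$ of elements that includes the constants of $q$. A *$P$-homomorphism* is a homomorphism that fixes $P$ pointwise. It is *strict* if it sends no element outside $P$ into $P$. A *copy* of a structure is its image under an injective strict $P$-homomorphism.

A nonempty structure is *$P$-connected* if its tuples are connected under the relation of sharing an element outside $P$. In particular, a tuple with all its elements in $P$ is a component by itself. A structure is *$P$-free* if each of its probabilistic tuples has a key element outside $P$. We write $D\oplus F$ for the union of $D$ with a copy of $F$ whose elements outside $P$ are new.

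**Definition 2.1.** A *pattern* is a consistent $P$-connected structure with at most $m$ tuples. Copies are identified, so there are finitely many patterns. The *type* $\mathrm{tp}(D)$ of a consistent structure $D$ is the set of patterns that have a strict $P$-homomorphism into $D$. A set $M$ of patterns is *closed* if $\mathrm{tp}(G)\subseteq M$ for all $G\in M$. We put $[M](D)=1$ if $\mathrm{tp}(D)\subseteq M$, and $[M](D)=0$ otherwise.

Types are closed, as are unions and intersections of closed sets. A strict image of a $P$-connected structure is $P$-connected. This gives the following, for consistent $D,D',F$ and closed $M$.

- **(T1)** If there is a strict $P$-homomorphism $D\to D'$, then $[M](D)\ge[M](D')$.
- **(T2)** $[M](D)=1$ iff every $P$-connected subset of $D$ with at most $m$ tuples is in $M$.
- **(T3)** If $F$ is $P$-free, then so is every pattern in $\mathrm{tp}(F)$. Moreover $D\oplus F$ is consistent and has type $\mathrm{tp}(D)\cup\mathrm{tp}(F)$.

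### 2.2 Obstructions

**Definition 2.2.** Let $M$ be closed and let $A$ be a finite set of deterministic tuples. An *$(M,A)$-link* is a nonempty consistent set $W$ of probabilistic tuples such that $[M](A\cup W)=0$ and $[M](A\cup W')=1$ for all $W'\subsetneq W$.

By (T2), a link $W$ lies in a $P$-connected subset of $A\cup W$ that has at most $m$ tuples and is not in $M$. We call such a subset a *support* of $W$.

**Definition 2.3.** Let $N$ be a closed set of $P$-free patterns.

An *$(N,A)$-chain* is a sequence $b_0,W_1,b_1,\dots,W_\ell,b_\ell$ with $\ell\ge1$, where each $W_j$ is a $P$-free $(N,A)$-link that meets the blocks $b_{j-1}$ and $b_j$. It is *rootless* if $\bigcap_j\mathrm{key}(b_j)\subseteq P$.

The set $N$ is *derivable* if there are finitely many consistent structures $D_l$ and rationals $\alpha_l$ such that

$$[N](F)=\sum_l\alpha_l\,q(D_l\oplus F)\tag{1}$$

for every consistent $P$-free $F$ with $[N](F^d)=1$.

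An *obstruction* of width $|P|$ consists of a derivable set $N$, a set $A$, and a rootless $(N,A)$-chain.

**Example 2.4.** Take the tuple-independent query $H_0=f_1\wedge f_2$ of [10], where $f_1=R(x),S(x,y)$ and $f_2=S(x',y'),T(y')$. Let $P=\emptyset$, and let $N$ contain the patterns that satisfy neither $f_1$ nor $f_2$. If $D_i$ is the canonical structure of $f_i$, then

$$[N](F)=H_0(D_1\oplus D_2\oplus F)-H_0(D_1\oplus F)-H_0(D_2\oplus F)+H_0(F).$$

The links $\{R(a),S(a,b)\}$ and $\{S(a,b),T(b)\}$ give a rootless chain from $R(a)$ to $T(b)$.

For $q_1$, let $N$ contain the patterns that falsify $q_1$, so that $[N]=1-q_1$. The same two links give an obstruction with $A=\{E(a,b),E'(a,b)\}$. For $q_2$ they are not links over this $A$, because $\{S(a,b)\}$ is one.

### 2.3 The Expansion

Fix a finite set $A$ of deterministic tuples and parameter sets $P_0\subseteq\dots\subseteq P_n$. At *stage* $i$, the notions of Section 2.1 refer to $P_i$. New elements are always chosen outside $P_n$. Let $\mathcal D_i$ be the class of consistent structures $D$ such that:

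- **(a)** every set of at most $m$ deterministic tuples of $D$ has a $P_i$-homomorphism into $A$;
- **(b)** for each $j<i$, every probabilistic tuple of $D$ with key contained in $P_j$ has all its elements in $P_{j+1}$.

Then $\mathcal D_0\supseteq\dots\supseteq\mathcal D_n$. The stage-$i$ patterns in $\mathcal D_i$ form a closed set $\Pi_i$, and a consistent $D$ is in $\mathcal D_i$ iff its type is contained in $\Pi_i$. Checking (a) and (b) also gives

$$D\in\mathcal D_n,\quad F\in\mathcal D_i,\quad F\text{ is }P_i\text{-free}\quad\Longrightarrow\quad D\oplus F\in\mathcal D_n.\tag{2}$$

Call $\theta:\mathcal D_i\to\{0,1\}$ a *test* if it has two properties. First, $\theta(D)\ge\theta(D')$ whenever there is a strict $P_i$-homomorphism $D\to D'$. Second, whenever $\theta$ is 0 on $D$, it is 0 on a subset of $D$ with at most $m$ tuples. A closed set $M\subseteq\Pi_i$ is *sound* for $\theta$ if $[M]\le\theta$ on $\mathcal D_i$. Soundness can be checked on structures with at most $m$ tuples.

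**Lemma 2.5.** *If $M^1,\dots,M^s$ are the maximal sound sets for a test $\theta$, then on $\mathcal D_i$*

$$\theta=\sum_{\emptyset\ne J\subseteq\{1,\dots,s\}}(-1)^{|J|+1}\Big[\bigcap_{j\in J}M^j\Big].\tag{3}$$

*Proof.* We claim that $\mathrm{tp}(D)$ is sound whenever $\theta(D)=1$. Otherwise some $D'$ with at most $m$ tuples has $\mathrm{tp}(D')\subseteq\mathrm{tp}(D)$ and $\theta(D')=0$. Each component of $D'$ maps strictly into $D$, hence so does $D'$. This gives $\theta(D)=0$, a contradiction. So $\theta=\max_j[M^j]$, and (3) is inclusion-exclusion. ∎

The function $q$ is an integer combination of tests $\theta$ of the form "every conjunctive query in a given set is false". We expand each of them by (3) at stage 0. A strict $P_i$-homomorphism is also a strict $P_{i-1}$-homomorphism, so every function $[M]$ obtained at stage $i-1$ is a test at stage $i$. We expand it again, and continue up to stage $n$.

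A *term* $\tau$ records the choice of $\theta$ and of one summand at each stage. It has an integer coefficient $c_\tau$ and closed sets $M_0^\tau,\dots,M_n^\tau$. Its *signature* is $(N_0,\dots,N_n)$, where $N_i$ is the closed set of $P_i$-free members of $M_i^\tau$. For a signature $\sigma$ let

$$\psi_\sigma=\sum_{\tau\text{ of signature }\sigma}c_\tau\,[M_n^\tau].$$

The role of cancellation in such formulas was identified in [11]. We do not try to find out which individual terms cancel. We isolate each $\psi_\sigma$ as a whole by modifying the input, in the spirit of the results on linear combinations of counting functions in [3, 6].

**Theorem 2.6 (Expansion Theorem).** *On $\mathcal D_n$ we have $q=\sum_\sigma\psi_\sigma$. For each signature $\sigma=(N_0,\dots,N_n)$:*

1. *There are consistent $P_n$-free structures $G_l$ and integers $\alpha_l$ with $\psi_\sigma(D)=\sum_l\alpha_l\,q(D\oplus G_l)$ for all $D\in\mathcal D_n$. They are computable, and their number and sizes are bounded by a computable function of $q$, $n$ and $|P_n|$.*
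2. *Either $\psi_\sigma$ vanishes on $\mathcal D_n$, or every $N_i$ is derivable with parameters $P_i$.*

*Proof.* The first identity holds by construction. Let $\psi^{-1}=q$. Let $\psi^i$ be the sum of those summands after stage $i$ whose signature so far is $(N_0,\dots,N_i)$. Thus $\psi^n=\psi_\sigma$.

For a $P_i$-free $G\in\Pi_i$, define $(T_G\psi)(D)=\psi(D\oplus G)$ on $\mathcal D_n$. This makes sense by (2), and for our functions it does not depend on the choice of new elements. For closed $M\subseteq\Pi_i$, (T3) shows that $T_G[M]$ is $[M]$ if $G\in M$, and is 0 otherwise. Consider the operator

$$\pi_i=\prod_{G\in N_i}T_G\ \prod_{G\notin N_i}(1-T_G),$$

where $G$ ranges over the $P_i$-free members of $\Pi_i$. It fixes $[M]$ if the $P_i$-free part of $M$ is $N_i$, and sends $[M]$ to 0 otherwise. Hence $\psi^i=\pi_i\psi^{i-1}$. Multiplying out $\pi_i\cdots\pi_0$ expresses every $\psi^i$ in the form required by part 1.

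Suppose that $\psi_\sigma$ does not vanish on $\mathcal D_n$. Then no $\psi^i$ does, so fix $i$ and $D\in\mathcal D_n$ with $\psi^i(D)\ne0$. Let $F$ be consistent and $P_i$-free, with $[N_i](F^d)=1$. Since $N_i\subseteq\Pi_i$, we have $F\in\mathcal D_i$. By (2) and (T3),

$$\psi^i(D\oplus F)=\psi^i(D)\,[N_i](F).$$

The left side is a fixed linear combination of values $q((D\oplus G_l)\oplus F)$. Dividing by $\psi^i(D)$ gives (1). ∎

### 2.4 Lifting Links

We need to compare links at different stages over the same deterministic tuples. Call $A$ *saturated* if, for each $i$ and each $G\in\Pi_i$, it contains $(k+1)m$ *isolated* copies of $G^d$. This means that the elements outside $P_i$ of each copy lie outside $P_n$, and occur neither in the rest of $A$ nor in another of these copies.

We can saturate $A$ by adding copies on new elements. By (a), the enlarged set maps into the old one by a homomorphism that fixes $P_n$ and all old elements. So saturation changes neither the classes $\mathcal D_i$ nor the value of $q$ on any world of the input.

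**Lemma 2.7.** *Let $A$ be saturated, let $\tau$ be a term, and let $1\le i\le n$. Every $(M_i^\tau,A)$-link $W$ with $A\cup W\in\mathcal D_i$ is contained in an $(M_{i-1}^\tau,A)$-link $W^+$ with $A\cup W^+\in\mathcal D_i$.*

*Proof.* We work at stage $i$ and write $\theta=[M_{i-1}^\tau]$. The set $M_i^\tau$ is an intersection of maximal sound sets for $\theta$. One of them, $M$, does not contain $\mathrm{tp}(A\cup W)$. It does contain $\mathrm{tp}(A\cup W')$ for every $W'\subsetneq W$.

By maximality, $M\cup\mathrm{tp}(A\cup W)$ is not sound. So some $D\in\mathcal D_i$ with at most $m$ tuples has $\theta(D)=0$ and has all its components in this union. Let $G_1,\dots,G_s$ be the components that belong to $M$. Map the other components strictly into $A\cup W$.

Place each $G_l$ on its own isolated copy of $G_l^d$, choosing a copy that shares no element outside $P_i$ with $W$. This is possible because $s\le m$ and $W$ has at most $km$ elements. Use new elements for the remaining non-parameters of $G_l$. Let $V$ be the set of probabilistic tuples placed in this way. We have built a strict homomorphism $D\to A\cup W\cup V$.

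The target is consistent. Indeed, a component outside $M$ exists because $M$ is sound, and its image contains $W$. So every tuple of $W\cup V$ has a preimage in $D$. Two conflicting tuples would come from different ones among $W,G_1,\dots,G_s$, so their key would be contained in $P_i$. By strictness their preimages would conflict in $D$.

For $W'\subseteq W$, every connected subset of $A\cup W'\cup V$ lies in $A\cup W'$ or in one of the $G_l$. Hence $A\cup W\cup V\in\mathcal D_i$, and $\theta$ is 0 on it. For $W'\subsetneq W$ the type of $A\cup W'\cup V$ is contained in $M$, so $\theta$ is 1 on it. Therefore a minimal $W^+\subseteq W\cup V$ with $\theta(A\cup W^+)=0$ contains $W$. ∎

## 3 PTIME Algorithm

We now prove Theorem 1.3(2). From here on, $n=(k+1)(m2^k+1)$.

### 3.1 Roots

We use a variant of the known bound for reversible pebbling [14] and for the East model [4]. Appendix A adapts the argument of those papers.

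**Lemma 3.1.** *Let $Y_0,Y_1,\dots$ be a finite sequence of subsets of $\{0,\dots,n-1\}$, each of size at most $k$. Say that $i$ is exposed at step $t$ if $i-m\le j<i$ for some $j\in\{-1\}\cup(Y_{t-1}\cap Y_t)$. Suppose that, for every $t$, the sets $Y_{t-1}$ and $Y_t$ differ only at positions exposed at step $t$. Then some position in $\{0,\dots,n-1\}$ is never exposed.*

Call a block *open* if its key is not contained in $P_{n-1}$. A *$\sigma$-link* is an $(M_n^\tau,A)$-link $W$, for some term $\tau$ of signature $\sigma$, that meets only open blocks. Note that $A\cup W\in\mathcal D_n$ for such a link.

**Theorem 3.2.** *Let $A$ be saturated and let $\sigma=(N_0,\dots,N_n)$. Suppose that there is no rootless $(N_i,A)$-chain for any $i<n$. If a finite set of open blocks is connected by $\sigma$-links, then their keys have a common element outside $P_0$.*

*Proof.* For an open block $b$ and $i<n$, let $\rho_i(b)$ be the set of elements outside $P_i$ that belong to the key of $b$ and of every block reachable from $b$ by an $(N_i,A)$-chain. This set is nonempty. Otherwise each element of $\mathrm{key}(b)\setminus P_i$ is missing from some reachable block, and concatenating round trips to these blocks gives a rootless chain. Put

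$$Y(b)=\{i<n:\rho_i(b)\subseteq P_{i+1}\}.$$

If $i\in Y(b)$, then $\mathrm{key}(b)$ meets $P_{i+1}\setminus P_i$. So $|Y(b)|\le k$.

Let $W$ be a $\sigma$-link for the term $\tau$, and let $b,b'$ be blocks that it meets. Lemma 2.7 gives

$$W=W^n\subseteq W^{n-1}\subseteq\dots\subseteq W^0,$$

where $W^i$ is an $(M_i^\tau,A)$-link and $A\cup W^i\in\mathcal D_i$. Call $i<n$ *good* for $W$ if $W^i$ is $P_i$-free, and *bad* otherwise.

At most $m$ indices are bad. To see this, suppose that $t\in W^i$ has $\mathrm{key}(t)\subseteq P_{i-1}$. By (b), all elements of $t$ are in $P_i$. A support of $W^i$ is connected, so $W=W^i=\{t\}$. This is impossible because $W$ meets only open blocks. Thus a tuple $t$ can make $i$ bad only if $i$ is the least index with $\mathrm{key}(t)\subseteq P_i$. The bound follows from $|W^0|\le m$.

If $i$ is good, then $W^i$ is a $P_i$-free $(N_i,A)$-link. So $\rho_i(b)=\rho_i(b')$, and this set is contained in the key of every tuple of $W^i$. If moreover $i+1$ is bad, then one of these keys is contained in $P_{i+1}$, and so $i\in Y(b)\cap Y(b')$.

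It follows that $Y(b)$ and $Y(b')$ differ only at bad indices. For a bad index $i$, let $j$ be the last good index before it, or $-1$ if there is none. Then $i-m\le j<i$ and $j\in\{-1\}\cup(Y(b)\cap Y(b'))$. So every bad index is exposed in the step from $Y(b)$ to $Y(b')$.

Apply Lemma 3.1 to a walk along $\sigma$-links that visits all the given blocks. Some index $i$ is good for every link of the walk. The nonempty set $\rho_i(b)$ is then the same for all these blocks. ∎

### 3.2 The General Algorithm

The procedure $\mathrm{Eval}(I,p,P,K)$ returns $p(q)$. It requires that $K\subseteq P$, and that the key of every block of $I$ either is contained in $P$ or contains $K$. Initially $P$ is the set of constants of $q$, and $K=\emptyset$.

**Step 1: Condition.** Put $P_0=P$. For $i=0,\dots,n-1$, branch on the outcomes of all undecided blocks with key contained in $P_i$. Obtain $P_{i+1}$ by adding to $P_i$ the elements of the chosen tuples.

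It suffices to compute the conditional probability of $q$ in each branch. Fix a branch, and let $C$ be its set of chosen tuples and $A=I^d$. The remaining blocks are open, their keys contain $K$, and all worlds lie in $\mathcal D_n$. If no block remains, the conditional probability is $q(A\cup C)$.

**Step 2: Expand.** Saturate $A$ and compute the expansion of Section 2.3. For each signature $\sigma$, divide the remaining blocks into their components $B_1,\dots,B_s$ under the $\sigma$-links contained in $I$. If the keys of some component have no common element outside $P$, discard $\sigma$. Add up $\mathbb E\,\psi_\sigma$ over the other signatures, computing each by Step 3.

**Step 3: Recurse.** By a world of some blocks we mean any consistent set of their tuples in $I$. Let $h$ be the number of terms of signature $\sigma$, and index vectors by these terms. Define

$$v(u)=\big([M_n^\tau](A\cup u)\big)_\tau,\qquad \Phi(y_1,\dots,y_s)=\sum_\tau c_\tau\,[M_n^\tau](A\cup C)\prod_{j=1}^s y_{j,\tau}.$$

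Each tuple of $C$ is a $P_n$-component by itself, and each $\sigma$-link in $I$ lies within one $B_j$. So, for worlds $u_j$ of $B_j$,

$$\psi_\sigma(A\cup C\cup u_1\cup\dots\cup u_s)=\Phi(v(u_1),\dots,v(u_s)).$$

By independence, $\mathbb E\,\psi_\sigma=\Phi(e_1,\dots,e_s)$, where $e_j=\mathbb E\,v(u_j)$. We do not compute $e_j$. We compute a vector that can replace it in $\Phi$.

Call a world *small* if it has at most $mh$ tuples. Every world has a small subset with the same vector $v$: for each $\tau$, keep one link if there is one. Hence the span $V_j$ of all vectors $v(u_j)$ is spanned by those of small worlds.

For a world $u$ of the components other than $B_j$, put

$$\Phi_u(y)=\sum_\tau c_\tau\,[M_n^\tau](A\cup C\cup u)\,y_\tau .$$

This is $\Phi$ with all arguments except the $j$-th fixed according to $u$. Each such linear form arises from a small $u$. By Theorem 2.6(1),

$$\Phi_u(e_j)=\sum_l\alpha_l\ \mathbb E\,q\big((A\cup C\cup u\cup u_j)\oplus G_l\big).$$

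For small $u$, we compute each expectation on the right by a recursive call. In that call the blocks of $B_j$ keep their probabilities, and the tuples of $A$, $C$, $u$ and $G_l$ have probability 1. Choose $a\notin P$ common to the keys of $B_j$. The call uses $K\cup\{a\}$, and its parameters are $P_n$, $a$, and the elements of $u$ and $G_l$. This meets the requirement of the procedure.

By linear algebra, find $y_j\in V_j$ with $\Phi_u(y_j)=\Phi_u(e_j)$ for all small $u$. A solution exists because $e_j\in V_j$. By multilinearity, $\Phi$ vanishes when its $j$-th argument is $y_j-e_j$ and each other argument lies in the corresponding $V_l$. Replacing one argument at a time gives

$$\mathbb E\,\psi_\sigma=\Phi(y_1,\dots,y_s).$$

*Proof of Theorem 1.3(2).* Each recursive call enlarges $K$, which remains a subset of some key. So the depth is at most $k$.

The number of blocks with key contained in a given set is bounded in terms of the size of that set. Hence $|P_n|$, the size of the expansion, and the number of parameters of the next call are bounded by computable functions of $q$ and $|P|$. Iterating these bounds gives a computable bound $w(q)$ on all sets $P_n$ that occur.

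Each call therefore has polynomially many branches, links, small worlds and recursive calls. The sets $\Pi_i$ are found by evaluating boundedly many fixed conjunctive queries on $A$. Since the depth is constant, all numbers have polynomial length and the running time is polynomial.

It remains to justify discarding a signature. If $\sigma$ is discarded, Theorem 3.2 gives a rootless $(N_i,A)$-chain for some $i$. There is no obstruction of width at most $w(q)$, so $N_i$ is not derivable. By Theorem 2.6(2), $\psi_\sigma$ is 0 on every world. ∎

## 4 #P-Hard Queries

We prove Theorem 1.3(1) by reduction from counting the perfect matchings of a simple 3-regular bipartite graph, which is #P-hard [7].

Fix an obstruction $P,N,A,b_0,W_1,\dots,W_\ell,b_\ell$. Let $(I,p)$ be uniform and $P$-free, with $[N](I^d)=1$. By (1), we can compute $\mathbb E\,[N]$ on it from the values $p(q)$ on the structures $D_l\oplus I$, where the tuples of $D_l$ have probability 1. These are uniform too. So it suffices to prove that computing $\mathbb E\,[N]$ on such inputs is #P-hard.

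### 4.1 Unfolding a Chain

We unfold the chain back and forth, as in the path constructions of [1, 11]. First delete all steps with $b_{j-1}=b_j$. At least one step remains, because $\mathrm{key}(b_0)\not\subseteq P$, and every remaining link has at least two tuples. Put $d=2\ell(m+1)$ and $L=10d$. Extend the chain to length $L$ by traversing it alternately forwards and backwards.

For $j=1,\dots,L$, let *layer* $j$ be a new copy of $A\cup W_j$. Identify the copies of $\mathrm{key}(b_j)$ in layers $j$ and $j+1$, and call the result $\mathcal E$. Its *left end* is the copy of $\mathrm{key}(b_0)\setminus P$ in layer 1. Its *right end* is the copy of $\mathrm{key}(b_L)\setminus P$ in layer $L$.

The chain is rootless, so an element outside $P$ occurs in at most $2\ell$ consecutive layers. Thus two tuples that share such an element are fewer than $2\ell$ layers apart.

Let $\Gamma$ be the input graph, with $\nu$ vertices on each side. Form $\mathcal E_\Gamma$ from one copy of $\mathcal E$ per edge, identifying the three left ends at each left vertex and the three right ends at each right vertex.

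Mapping each layer back to its original is strict. By (T1), $[N](\mathcal E_\Gamma^d)=1$, and every copy of $W_j$ is an $(N,\mathcal E_\Gamma^d)$-link. In the rest of this section, links are always of this kind. Each probabilistic tuple belongs to a copy of some $W_j$, so no single tuple is a link.

Call a set of probabilistic tuples *valid* if it is consistent and contains no link. Since $\Gamma$ is bipartite, $\mathcal E_\Gamma$ retracts strictly onto any one edge, and onto the three edges at any vertex. So validity within these parts does not depend on $\Gamma$.

Let the *left zone* $X$ consist of the tuples of $\mathcal E$ in the blocks met by its first $d$ links $W_j$. Define the *right zone* $X'$ from the last $d$ links. The remaining probabilistic tuples form the *middle*. The zones lie within the first and last $2d$ layers, and the middle avoids the first and last $d$ layers.

Call a block *private* if its key contains no element of an end. Such a block belongs to a single edge. Following a support one tuple at a time gives two facts.

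- **(L1)** A link that meets the middle of an edge lies in that edge and meets only private blocks.
- **(L2)** Every other link lies in the three zones at one vertex.

For a set $J$ of probabilistic tuples, take one variable per block and define

$$Z_J=\sum_{S\subseteq J\text{ valid}}\ \prod_{b\text{ met by }S}\lambda_b .$$

Two blocks are *adjacent in $J$* if a link contained in $J$ meets both. The next lemma is a version for blocks of the relation between connectivity and irreducibility used in [11, 13].

**Lemma 4.1.** *$Z_J$ is the product of the polynomials of the components of $J$. Each of these is irreducible over $\mathbb Q$ and contains all the variables of its component.*

*Proof.* A set is valid iff its part in each component is valid. Every variable occurs because singletons are valid.

Suppose that $J$ is connected and $Z_J=Z_1Z_2$, with nonconstant factors of constant term 1. Since $Z_J$ is multilinear, the factors have disjoint variables. Each is obtained from $Z_J$ by setting the variables of the other to 0.

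Some link $W\subseteq J$ meets blocks of both factors. Consider the monomial formed by the blocks of $W$. Its coefficient in $Z_1Z_2$ counts pairs of valid sets, and its coefficient in $Z_J$ counts those pairs whose union is valid. The two parts of $W$ are counted only in the first, a contradiction. ∎

### 4.2 The Edge Matrix

Each zone is connected in itself, and the two zones are connected through the middle. Tuples of adjacent blocks are fewer than $d$ layers apart, so every path between the zones has more than four steps.

Delete middle tuples as long as the zones stay connected, and let $U$ be what remains of the middle. We make the same deletions on every edge and keep all deterministic tuples. We now choose a block $s$ of $U$.

**Case A:** *some block has at least two tuples in $U$.* Let $s$ be such a block.

**Case B:** *every block of $U$ has exactly one tuple in $U$.* Move into $X$ the blocks of $U$ adjacent to $X$, and do the same for $X'$. The new zones are connected in themselves, disjoint and not adjacent. Facts (L1) and (L2) still hold, and deleting any tuple of the new $U$ still disconnects the zones. No link that meets the new $U$ meets an old zone. Let $s$ be any block of the new $U$.

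Write $x$ and $x'$ for the variables of the zones, $\varepsilon$ for the variable of $s$, and $u$ for the other variables of $U$. Write $x^S$ for the product of the variables of the blocks met by $S$. For valid $S\subseteq X$ and $S'\subseteq X'$, let $\mu[S,S']$ be the sum of the monomials of all $T\subseteq U$ such that $S\cup T\cup S'$ is valid. Put

$$\mu_0=\mu[\emptyset,\emptyset],\qquad a[S]=\frac{\mu[S,\emptyset]}{\mu_0},\qquad a'[S']=\frac{\mu[\emptyset,S']}{\mu_0},$$

$$\Delta[S,S']=\frac{\mu[S,S']}{\mu_0}-a[S]\,a'[S'].$$

Since $\mu_0$ has constant term 1, these are power series in $\varepsilon$ over $\mathbb Q(u)$. Note that $\Delta[\emptyset,S']=\Delta[S,\emptyset]=0$. For a matrix $H$ with these indices, let

$$\overline H=\sum_{S,S'} H[S,S']\,x^Sx'^{S'},$$

where the sum is restricted to valid sets that meet only private blocks.

**Lemma 4.2.** *There are $r\ge1$ and a matrix $H$ over $\mathbb Q(u)$ such that $\Delta=\varepsilon^rH+O(\varepsilon^{r+1})$ and $\overline H\ne0$.*

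*Proof.* Let $X_\circ$ and $X'_\circ$ be the private parts of the zones. If $\overline\Delta=0$, then

$$Z_{X_\circ\cup U\cup X'_\circ}\;Z_U=Z_{X_\circ\cup U}\;Z_{U\cup X'_\circ}.$$

Every link on a shortest path between the zones meets $U$, so by (L1) it meets only private blocks. By Lemma 4.1, the left side has an irreducible factor with variables from both $x$ and $x'$. The right side has none. Hence $\overline\Delta\ne0$. Let $r$ be the least order in $\varepsilon$ of an entry of $\Delta$, and let $H$ be the coefficient of $\varepsilon^r$.

For the moment, give each tuple of $U$ its own variable, and consider

$$\mu_0^2\,\Delta[S,S']=\mu[S,S']\,\mu_0-\mu[S,\emptyset]\,\mu[\emptyset,S'].\tag{4}$$

Setting any one of these variables to 0 disconnects the zones. Then $\mu[S,S']$ becomes a function of $S$ times a function of $S'$, and (4) vanishes. So (4) is divisible by every tuple variable. In particular $r\ge1$.

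In Case A, (4) has total degree at most 2 in the variables of $s$ and is divisible by two of them. In block variables it is therefore $\varepsilon^2$ times a polynomial in $u$. So $\Delta$ is a scalar multiple of $H$, and $\overline H\ne0$.

In Case B, $\mu[S,S']$ does not change if we delete from $S$ and $S'$ the tuples of the old zones. So $H[S,S']\ne0$ for some $S,S'$ within the moved blocks. These blocks are private and have one tuple each. Hence this entry is itself a coefficient of $\overline H$. ∎

### 4.3 The Reduction

Color the edges of $\Gamma$ properly with the colors $1,2,3$, which is possible in polynomial time. Every edge of color $c$ uses the variables $u_c,\varepsilon_c$ in its middle. We write $\mu_{0,c},a_c,a'_c,\Delta_c,H_c$ accordingly.

Let $V$ be the union of the three zones at a left vertex. From now on $x$ has one variable for each block of $V$, and the same variables are used at all left vertices. For $S\subseteq V$, let $S_c$ be its part in the zone of color $c$. Define

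$$f=\sum_{S\subseteq V\text{ valid}}x^S\,a_1[S_1]\,a_2[S_2]\,a_3[S_3].$$

Define $V'$, $x'$ and $f'$ in the same way at the right vertices.

Let $Z_\Gamma$ be the polynomial of the whole structure in these variables. By (L1) and (L2), $Z_\Gamma/(\mu_{0,1}\mu_{0,2}\mu_{0,3})^\nu$ is a sum over all choices of a valid set at each vertex. Each summand is the product of the monomials of the chosen sets and, for each edge of color $c$ with sets $S,S'$ at its ends, the factor

$$a_c[S_c]\,a'_c[S'_c]+\Delta_c[S_c,S'_c].$$

Multiply out, and group the result by the set $\mathcal F$ of edges that contribute $\Delta$. A vertex not covered by $\mathcal F$ contributes a factor $f$ or $f'$. We will make both factors zero. Then only edge covers remain, and those of least order in $\varepsilon=(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ are the perfect matchings.

In a perfect matching, an edge of color $c$ and its two ends contribute $\gamma_c\varepsilon_c^r$ plus terms of higher order, where

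$$\gamma_c=\sum_{S,S'}x^Sx'^{S'}H_c[S_c,S'_c]\prod_{c'\ne c}\big(a_{c'}[S_{c'}]\,a'_{c'}[S'_{c'}]\big)\Big|_{\varepsilon=0}.$$

Here $S\subseteq V$ and $S'\subseteq V'$ range over valid sets. We must make $f$ and $f'$ vanish while keeping each $\gamma_c$ nonzero.

Let $\mathbb K=\mathbb Q(u_1,u_2,u_3)$. Choose a variable $z$ of $x$ and a variable $z'$ of $x'$. The function $f$ is affine in $z$. Let $\zeta$ be its root, and let $\zeta'$ be the root of $f'$ in $z'$.

**Lemma 4.3.** *The roots $\zeta,\zeta'$ are defined at $\varepsilon=0$. Substituting their values there for $z,z'$ leaves each $\gamma_c$ a nonzero rational function.*

*Proof.* Let $f_0=f|_{\varepsilon=0}$. Up to a nonzero factor in $\mathbb K$, it is $Z_J$, where $J$ consists of $V$ and the three middles without their blocks $s$. The set $V$ is connected, because its three zones share the copy of $b_0$. By Lemma 4.1 and Gauss's lemma, $f_0$ is irreducible in $\mathbb K[x]$ and contains every variable of $x$. In particular its coefficient of $z$ is nonzero, so $\zeta$ is defined at $\varepsilon=0$. Its constant term is 1.

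A polynomial in $\mathbb K[x]$ that vanishes under the substitution for $z$ is divisible by $f_0$. If it is multilinear, it is a scalar multiple of $f_0$. So the substitution is an injective $\mathbb K$-linear map on the space of multilinear polynomials in $x$ with constant term 0. The same holds for $x'$.

The polynomial $\gamma_c$ lies in the tensor product of these two spaces, because $H_c$ vanishes when either index is empty. It is nonzero: setting to 0 all variables of $x,x'$ except those of the private blocks of color $c$ leaves $\overline{H_c}$. A tensor product of injective linear maps is injective. Rational functions in disjoint sets of variables are linearly disjoint over $\mathbb K$, so the result follows. ∎

*Proof of Theorem 1.3(1).* Fix rational values for all variables except $z,z',\varepsilon$, such that the following are defined and nonzero at $\varepsilon=0$: the $\mu_{0,c}$, the coefficients of $z$ in $f$ and of $z'$ in $f'$, and the three functions of Lemma 4.3. This is possible because only finitely many nonzero rational functions are involved. The choice does not depend on $\Gamma$.

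Now $\zeta,\zeta'$ are fixed rational power series in $\varepsilon$, and the $\gamma_c$ are fixed nonzero rationals. Substituting $z=\zeta$ and $z'=\zeta'$ gives

$$\frac{Z_\Gamma}{(\mu_{0,1}\mu_{0,2}\mu_{0,3})^\nu}=\sum_{\mathcal F\text{ perfect matching}}\ \prod_{e\in\mathcal F}\gamma_{c(e)}\,\varepsilon_{c(e)}^{\,r}\ +\ (\text{terms of total degree}>r\nu),$$

where $c(e)$ is the color of $e$. For $\nu_1+\nu_2+\nu_3=\nu$, divide the coefficient of $\prod_c\varepsilon_c^{r\nu_c}$ by $\prod_c\gamma_c^{\nu_c}$. The quotient is the number of perfect matchings with $\nu_c$ edges of each color $c$. So, given the coefficients of $Z_\Gamma$, we can count perfect matchings in polynomial time using truncated power series.

It remains to find these coefficients. The polynomial $Z_\Gamma$ has a fixed number of variables and degree $O(\nu)$. We can therefore interpolate it from polynomially many points whose coordinates have the form $1/j$, for positive integers $j=O(\nu)$.

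At such a point, suppose that block $b$ has $h_b$ tuples and that its variable has value $1/j_b$. Give each of these tuples probability $1/(h_b+j_b)$. This probabilistic structure is uniform, and on it

$$\mathbb E\,[N]=Z_\Gamma\cdot\prod_b\frac{j_b}{h_b+j_b}.$$

This gives the required value of $Z_\Gamma$. ∎

## 5 Counting Repairs

We derive Theorem 1.2 from Theorem 1.1. The dependencies of a relation have an *lhs chain* if they are equivalent to a set whose left-hand sides are linearly ordered by inclusion. By [15], this property is decidable, and counting all repairs of the relation is #P-hard when it fails. Two structures are *homomorphically equivalent* if each maps into the other, fixing the constants of $q$. Such structures agree on $q$.

### 5.1 Relations Without an lhs Chain

Suppose that $R$ has no lhs chain. We ask whether some structure $D_0$ satisfies both $\Sigma$ and $q$ and contains an $R$-tuple $t$. This is decidable, since it suffices to keep $t$ and one match of each conjunctive query true in $D_0$.

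If there is no such $D_0$, the answer is 0 whenever the input has an $R$-tuple. We then remove $R$ from the vocabulary and replace the conjunctive queries that mention it by *false*.

If there is one, the problem is #P-hard. Let $Z$ be the set of attributes of $R$ determined by the empty set. The repairs of a nonempty $R$-instance are the repairs of its classes of tuples that agree on $Z$. So it suffices to count the repairs of one class.

Rename the values of this class, attribute by attribute, so that its tuples agree with $t$ on $Z$. Elsewhere use new elements, different for different attributes. Add the result to $D_0$. An old and a new $R$-tuple agree exactly on $Z$, so together they violate no dependency. The repairs are therefore the unions of $D_0$ with a repair of the class. Each is homomorphically equivalent to $D_0$, by mapping the new tuples to $t$. So all of them satisfy $q$.

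### 5.2 Relations With an lhs Chain

Now assume that every relation has an lhs chain $X_1\to Y_1,X_2\to Y_2,\dots$, with $X_1\subseteq X_2\subseteq\cdots$. Put $L_0=\emptyset$, $K_i=X_i\cup L_{i-1}$ and $L_i=K_i\cup Y_i$. The dependencies $K_i\to L_i$ are equivalent to the original ones. Drop the trivial ones, and merge consecutive ones when $L_i=K_{i+1}$. We obtain

$$K_1\subsetneq L_1\subsetneq K_2\subsetneq\dots\subsetneq K_h\subsetneq L_h\subseteq K_{h+1},$$

where $h\ge0$ and $K_{h+1}$ is the set of all attributes.

The projections of an instance onto these sets form a forest, as in [2, 15]. A repair starts from all roots. It chooses one child at each $K_i$-node with $i\le h$, and keeps all children of each chosen node. So the number of repairs below a node is computed by sums and products. A uniformly random repair chooses each child with probability proportional to that number.

**The new query.** Replace the relation by deterministic symbols $B_1,\dots,B_{h+1}$ and probabilistic symbols $R_1,\dots,R_h$. The symbol $B_i$ has attributes $K_i$. The symbol $R_i$ has attributes $L_i$ and key $K_i$. Order them as $B_1,R_1,B_2,\dots,B_{h+1}$.

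A tuple of a structure $D$ over the new vocabulary is *active* if $D$ contains its projections to all earlier symbols. To *pad* a tuple is to fill its missing attributes with distinct new elements. Let $\widehat D$ be the structure over the old vocabulary formed by the padded active tuples.

A homomorphism $D\to D'$ induces one from $\widehat D$ to $\widehat{D'}$. Also, each tuple of $\widehat D$ is produced by at most $2h+1$ tuples of $D$. So, for a conjunctive query $q_0$, the condition $\widehat D\models q_0$ is a computable union of conjunctive queries on $D$: take those that describe its models of bounded size. This gives a query $q'$ with $q'(D)=q(\widehat D)$.

**Lemma 5.1.** *Counting Repairs for $q$ reduces to Evaluation for $q'$. Evaluation for $q'$ on uniform probabilistic structures reduces to Counting Repairs for $q$.*

*Proof.* The total number of repairs is computable in polynomial time, so we may work with the fraction that satisfy $q$.

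For the first reduction, take all projections of the input. Give each $R_i$-tuple the probability with which a uniformly random repair chooses it at its parent. In a random world $D$, the active leaves form a uniformly random repair. Every active node extends to an active leaf, so this repair is homomorphically equivalent to $\widehat D$.

For the second reduction, let $(I,p)$ be uniform. Delete the tuples that are not active in $I$, since they never affect $\widehat D$. The rest form a forest, whose nodes we call *original*.

Suppose that an original $B_i$-node, $i\le h$, has $s$ children of probability $1/j$. Take $j=1$ if $s=0$. Add $j-s$ children with new values on $L_i\setminus K_i$. They represent the outcome in which the block contributes no tuple. Let $J$ consist of the $B_{h+1}$-nodes and the padded versions of all $R_i$-nodes, including the added ones.

We next equalize the numbers of repairs below the children of each original $B_i$-node. For $i=h$ these numbers are all 1. For $i<h$, we can multiply the number below an $R_i$-node by an integer $g$. To do so, attach a $B_{i+1}$-node with $g$ padded children, using new values throughout.

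Work from $i=h-1$ down to 1, keeping each number as a list of factors bounded by the largest $j$. Multiply each child by all the factors of its siblings. The number below the parent becomes $j$ times the product of all these factors. The size grows polynomially at each of the constantly many levels.

A uniformly random repair of the resulting $J$ now chooses uniformly at every original $B_i$-node that it reaches. Couple these choices with a random world $D$ of $(I,p)$. The original nodes reached are exactly the active tuples of $D$.

Each of these nodes extends to a tuple of the repair, so $\widehat D$ maps into the repair. Conversely, each tuple of the repair maps onto the padded version of the lowest original node on its path. These maps are compatible, because each new element occurs in one attribute and in tuples with the same lowest original node. The two structures are thus homomorphically equivalent, and the fraction of repairs that satisfy $q$ is $p(q')$. ∎

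Counting Repairs is in #P, since being a repair and satisfying $q$ can be checked in polynomial time. Section 5.1, Lemma 5.1 and Theorem 1.1 now prove Theorem 1.2.

## 6 Conclusions

Boolean combinations of conjunctive queries have a decidable dichotomy between PTIME and #P-hardness in the presence of deterministic relations and keys. The same holds for counting their repairs under functional dependencies.

Several questions remain. Our polynomial has a degree that grows quickly with the query, and we have not determined the complexity of recognizing obstructions. The hardness proof uses probabilities $1/j$ with unbounded $j$, so it does not give hardness for a fixed set of probabilities as in [13]. Finally, unfolding a chain duplicates deterministic tuples. The proof therefore does not cover deterministic relations that are promised to satisfy functional dependencies.

## References

[1] A. Amarilli and İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Logical Methods in Computer Science* 18(1), 2022.

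[2] M. Calautti, E. Livshits, A. Pieris, and M. Schneider. Counting database repairs entailing a query: the case of functional dependencies. *PODS*, 2022. arXiv:2112.09617.

[3] H. Chen and S. Mengel. Counting answers to existential positive queries: a complexity classification. *PODS*, 2016.

[4] F. Chung, P. Diaconis, and R. Graham. Combinatorics for the East model. *Advances in Applied Mathematics* 27, 2001.

[5] B. Courcelle. The monadic second-order logic of graphs I: recognizable sets of finite graphs. *Information and Computation* 85, 1990.

[6] R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

[7] P. Dagum and M. Luby. Approximating the permanent of graphs with large factors. *Theoretical Computer Science* 102, 1992.

[8] N. Dalvi, C. Ré, and D. Suciu. Queries and materialized views on probabilistic databases. *Journal of Computer and System Sciences* 77, 2011.

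[9] N. Dalvi and D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB Journal* 16, 2007.

[10] N. Dalvi and D. Suciu. The dichotomy of conjunctive queries on probabilistic structures. *PODS*, 2007. arXiv:cs/0612102.

[11] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM* 59(6), 2012.

[12] W. Gatterbauer and D. Suciu. Approximate lifted inference with probabilistic databases. *PVLDB* 8(5), 2015.

[13] B. Kenig and D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. *PODS*, 2021.

[14] M. Li and P. Vitányi. Reversibility and adiabatic computation: trading time and space for energy. *Proceedings of the Royal Society A* 452, 1996.

[15] E. Livshits, B. Kimelfeld, and J. Wijsen. Counting subset repairs with functional dependencies. *Journal of Computer and System Sciences* 117, 2021.

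[16] D. Maslowski and J. Wijsen. A dichotomy in the complexity of counting database repairs. *Journal of Computer and System Sciences* 79, 2013.

[17] D. Maslowski and J. Wijsen. Counting database repairs that satisfy conjunctive queries with self-joins. *ICDT*, 2014.

## Appendix A. Proof of Lemma 3.1

Call a sequence *legal* if consecutive sets differ only at exposed positions. Reversals and contiguous parts of a legal sequence are legal. Put $d_\kappa=m(2^\kappa-1)$.

**Claim.** *Let $a\ge-1$. Suppose that the first set of a legal sequence misses the interval $(a,c]$, and that every set has at most $\kappa$ elements in it. Then no set has an element of $(a,c]$ greater than $a+d_\kappa$.*

We use induction on $\kappa$. The case $\kappa=0$ is trivial.

Let $x$ be the least element of some nonempty $Y_t\cap(a,c]$. Let $t'\le t$ be the last step at which $x$ was inserted, so that $x$ belongs to all of $Y_{t'},\dots,Y_t$. The reversed sequence $Y_t,\dots,Y_{t'}$ starts with no element in $(a,x-1]$ and always has at most $\kappa-1$ elements there. By induction, every element of $Y_{t'}$ below $x$ is at most $a+d_{\kappa-1}$. Since $x$ is exposed at step $t'$, we get $x\le a'$, where $a'=a+d_{\kappa-1}+m$.

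Thus every set that meets $(a,c]$ has an element in $(a,a']$. If $a'\ge c$, we are done. Otherwise every set has at most $\kappa-1$ elements in $(a',c]$. A second use of the induction hypothesis bounds these by $a'+d_{\kappa-1}=a+d_\kappa$. This proves the claim.

Divide $\{0,\dots,n-1\}$ into $k+1$ intervals of length $m2^k+1$. The set $Y_0$ misses one of them, say $(a,c]$. By the claim, every element below $c$ in any $Y_t$ is at most $a+d_k=c-m-1$. The same bound holds for $-1$. So $c$ is never exposed. ∎

## Appendix B. Proof of Theorem 1.3(3)

Up to renaming elements that are not constants of $q$, there are finitely many parameter sets $P$ of size at most $w(q)$. Each has finitely many closed sets $N$ of $P$-free patterns. We decide the two conditions of Definition 2.3 for each pair $P,N$.

**Derivability.** For consistent $D$, the value $q(D)$ depends only on $\mathrm{tp}(D)$, because the components of the image of a match are patterns. Also, $\mathrm{tp}(F^d)$ is the set of purely deterministic patterns in $\mathrm{tp}(F)$. By (T3), equation (1) and its side condition therefore depend only on the types of the $D_l$ and of $F$.

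Every consistent structure has a subset of the same type with at most $m$ tuples per pattern. We may restrict the $D_l$ and $F$ to that size. Derivability then becomes the solvability of a finite system of linear equations.

**Rootless chains.** Suppose that a rootless $(N,A)$-chain exists for some $A$. Take a new copy of a support of each $W_j$, and glue consecutive copies along $\mathrm{key}(b_j)$. Call the resulting structure $J$.

Mapping the copies back is strict. So the copies of the $W_j$ are $(N,J^d)$-links by (T1), and they form a rootless chain. The copies of the supports give a path decomposition of $J$ with bags of size at most $km+|P|$.

It is thus enough to decide whether some structure $J$ of treewidth below $km+|P|$ contains a rootless $(N,J^d)$-chain. Name the elements of $P$ by constants. Being a $P$-free link is a first-order property of at most $m$ tuples. A rootless chain exists iff there is a nonempty set of tuples such that:

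- each of them belongs to a $P$-free link;
- the set is connected under lying in a common block or a common $P$-free link;
- their keys have no common element outside $P$.

This is a monadic second-order condition, with quantification over sets of tuples. Satisfiability of such conditions over finite structures of a given bounded treewidth is decidable [5]. ∎
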